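\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\begin{document}
\title{A Short Proof That the Correction and Detection Distances of Error-Linear Network Channels Coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear network code may need different distances for error correction, for error detection, and for the two jointly. Chen and Yeung (2026) proved that the three distances agree whenever the channel is error-linear. Their proof obtains one inequality by merging two errors and the opposite inequality by splitting an error of minimum weight. In this paper, we replace both constructions by a single step that is its own converse: when two transmissions produce the same received word, add the same error of weight at most one to both. For error-linear channels, this step also shows that the common distance is a metric, possibly with infinite values, and gives a closed formula for the refined joint distance. The formula corrects one endpoint in a further result of Chen and Yeung.
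\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{rror} correction in networks goes back to Yeung and Cai \cite{YC1,YC2}. Minimum distances for network codes were defined by Zhang \cite{Zhang} and by Yang {\em et al.} \cite{YYZ}, and Guang and Yeung \cite{GY} later reconciled the two definitions. It was found in \cite{YYZ} that one distance governs both error correction and error detection for a linear network code, whereas a nonlinear code may need a distance $D_0$ for the former and a different distance $D_1$ for the latter.

Chen and Yeung \cite{CY} considered a third distance $D_2$, for joint error correction and detection, and introduced the class of {\em error-linear} generalized network channels. This class covers classical block codes, coherent linear network codes, rank metric codes, and sum-rank metric codes. Their main theorem \cite[Theorem~5.5]{CY} states that $D_2\le D_0$ and $D_2\le D_1$ for every channel, and that $D_0=D_1=D_2$ for every error-linear channel.

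The closest earlier argument, and the shortest known to us, is due to Silva and Kschischang \cite[Sections~III and IV-B]{SK}. They treat matrix channels, but their method carries over to error-linear ones. They first {\em merge} two errors into one, which identifies their $\Delta$-distance (here $D_2$) with the minimum weight of an error that carries one codeword to the other. They then {\em split} an error attaining this minimum into parts of prescribed weights, which establishes a property that they call normality. The proof in \cite{CY} rests on the same two constructions.

The present paper contributes the following:
\begin{enumerate}
\item We prove the theorem of Chen and Yeung, in its full generality, with one construction instead of two. The construction moves one unit of radius from one decoding ball to another, and its converse is the same statement with the codewords interchanged. Equality of the distances then follows without choosing an error of minimum weight and without proving inequalities between them.
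\item For error-linear channels, we read off the refined distance of \cite{CY} as $D_2[c]=\max\{D_2-2c,0\}$. This replaces the separate argument for \cite[Theorem~5.20]{CY} and corrects the range of $c$ stated there.
\end{enumerate}

The underlying picture is the familiar one of moving a meeting point one edge along a path. Graph distances appear in network error correction in the work of Wang and Jaggi \cite{WJ}, and Riccardi and Sauerbier Couv\'ee \cite{RS} relate convexity of integer-valued metrics to correction and detection. Shifting errors from one codeword to the other is also in the spirit of Levenshtein's equivalence between correcting deletions and correcting insertions \cite{Lev}. We claim no novelty for these ideas, only for the resulting proof.

Sections~\ref{sec:channel} and~\ref{sec:dist} recall the channel model and the distances. Section~\ref{sec:main} contains the proof and its consequences, and uses no outside result. Section~\ref{sec:ex} gives three small examples, and Section~\ref{sec:conc} concludes the paper.

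\section{Generalized Network Channel and Code}\label{sec:channel}
We use the model of \cite{CY} and keep its numbering of the properties. Let $\mathcal C$, $\mathcal E$, and $\mathcal Y$ be sets, not necessarily finite, of codewords, errors, and received words. Each error $z$ has a nonnegative integer weight $w(z)$, and there is a distinguished error $0$ such that
\begin{enumerate}
\item $w(z)=0$ if and only if $z=0$.
\end{enumerate}
A {\em generalized network channel} is a map $F:\mathcal C\times\mathcal E\to\mathcal Y$ with
\begin{equation}\label{eq:inj}
F(x_1,0)\ne F(x_2,0)\quad\text{whenever } x_1\ne x_2,
\end{equation}
and the pair $(\mathcal C,F)$ is a {\em generalized network code}. The channel is {\em error-linear} if, in addition,
\begin{enumerate}
\setcounter{enumi}{1}
\item $(\mathcal E,\circ)$ is a group with identity $0$;
\item $(\mathcal Y,\oplus)$ is an abelian group;
\item $F(x,z)=f(x)\oplus h(z)$ for some map $f:\mathcal C\to\mathcal Y$ and some homomorphism $h:\mathcal E\to\mathcal Y$;
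\item $w(z\circ z')\le w(z)+w(z')$ for all errors $z,z'$;
\item $w(z^{-1})=w(z)$ for every error $z$;
\item whenever $w(z)=a+b$ with nonnegative integers $a,b$, we can write $z=z'\circ z''$ with $w(z')=a$ and $w(z'')=b$.
\end{enumerate}

\section{Distances for Error Correction and Detection}\label{sec:dist}
Throughout, $a,b,c,c'$ denote nonnegative integers, and $\min\emptyset=\infty$.

\begin{definition}[Decoding Ball \cite{YYZ}]
For $x\in\mathcal C$, let $\Phi(x,a)=\{F(x,z): z\in\mathcal E,\ w(z)\le a\}$.
\end{definition}

These balls grow with $a$, and $\Phi(x,0)=\{F(x,0)\}$. Given $x_1,x_2\in\mathcal C$, we call $(a,b)$ a {\em meeting pair} if $\Phi(x_1,a)\cap\Phi(x_2,b)\ne\emptyset$.

\begin{definition}[The Three Distances \cite{YYZ,CY}]\label{def:dist}
The distances for error correction, error detection, and joint error correction and detection are, respectively,
\begin{align*}
D_0(x_1,x_2)&=\min\{a+b: (a,b)\text{ is a meeting pair with } |a-b|\le1\},\\
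D_1(x_1,x_2)&=\min\{a+b: (a,b)\text{ is a meeting pair with } a=0\},\\
D_2(x_1,x_2)&=\min\{a+b: (a,b)\text{ is a meeting pair}\}.
\end{align*}
The minimum of $D_i$ over pairs of distinct codewords is denoted by $d_i^{\min}$.
\end{definition}

\section{Coincidence of the Distances}\label{sec:main}
\subsection{Relations Between $D_0$, $D_1$ and $D_2$}

\begin{lemma}\label{lem:step}
If $F$ is error-linear, then for all $x_1,x_2\in\mathcal C$ and all $a,b$,
\[
\Phi(x_1,a+1)\cap\Phi(x_2,b)\ne\emptyset
\iff
\Phi(x_1,a)\cap\Phi(x_2,b+1)\ne\emptyset .
\]
\end{lemma}

\begin{IEEEproof}
Interchanging $(x_1,a)$ with $(x_2,b)$ interchanges the two sides, so one implication suffices. Let $F(x_1,z_1)=F(x_2,z_2)$ with $w(z_1)\le a+1$ and $w(z_2)\le b$. Write $z_1=z\circ e$ with $w(z)\le a$ and $w(e)\le 1$, using Property~7) if $z_1\neq 0$ and taking $z=e=0$ otherwise. By Property~4), adding $h(e^{-1})$ to both received words gives
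\[
F(x_1,z)=F(x_2,z_2\circ e^{-1}),
\]
and $w(z_2\circ e^{-1})\le b+1$ by Properties~5) and~6).
\end{IEEEproof}

\begin{theorem}[Chen and Yeung]\label{thm:main}
For every generalized network code $(\mathcal C,F)$, we have $D_2\le D_0$ and $D_2\le D_1$ on $\mathcal C\times\mathcal C$. If $F$ is error-linear, then $D_0=D_1=D_2$, and hence $d_0^{\min}=d_1^{\min}=d_2^{\min}$.
\end{theorem}

\begin{IEEEproof}
The inequalities hold because $D_2$ is the unconstrained minimum. If $F$ is error-linear, then by Lemma~\ref{lem:step}, whether $(a,b)$ is a meeting pair depends only on $a+b$. Since $n=\lfloor n/2\rfloor+\lceil n/2\rceil=0+n$ for every $n\ge0$, the constraints in Definition~\ref{def:dist} exclude no value of $a+b$. The three distances are therefore minima of the same set.
\end{IEEEproof}

\begin{remark}
The proof in \cite[Theorems~4.5 and~5.5]{CY} uses a splitting for $D_0\le D_1$ and a merging for each of $D_1\le D_0$ and $D_1\le D_2$. Removing the redundant inequality leaves the cycle $D_2\le D_0\le D_1\le D_2$, which is essentially the argument of \cite{SK}. That argument still has two different halves, because it passes from a pair of errors to a single error and back. Lemma~\ref{lem:step} passes from a pair of errors to another pair, so the return trip needs no proof. Moreover, we compare sets rather than their minima, so infinite distances need no separate treatment.
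\end{remark}

For an error-linear channel, write $D$ for the common distance and $d^{\min}$ for the common minimum distance. Equivalence \eqref{eq:ball} below is the normality property of \cite{SK}, expressed in terms of balls. The triangle inequality is obtained as in \cite[Theorem~5.10]{CY}.

\begin{corollary}\label{cor:metric}
If $F$ is error-linear, then for all $x_1,x_2\in\mathcal C$ and all $a,b$,
\begin{equation}\label{eq:ball}
\Phi(x_1,a)\cap\Phi(x_2,b)\ne\emptyset\iff a+b\ge D(x_1,x_2).
\end{equation}
Moreover, $D$ is a metric on $\mathcal C$, with the value $\infty$ allowed.
\end{corollary}

\begin{IEEEproof}
By Lemma~\ref{lem:step}, $(a,b)$ is a meeting pair if and only if $(0,a+b)$ is one. Since the balls grow with the radius, this means $a+b\ge D_1(x_1,x_2)$, which proves \eqref{eq:ball}.

The distance $D=D_2$ is symmetric by definition, and by \eqref{eq:inj} it vanishes exactly when $x_1=x_2$. If $a=D(x_1,x_2)$ and $b=D(x_2,x_3)$ are finite, then \eqref{eq:ball} with radii $(a,0)$ and $(0,b)$ places $F(x_2,0)$ in both $\Phi(x_1,a)$ and $\Phi(x_3,b)$. Hence $D(x_1,x_3)\le a+b$. If either distance is infinite, the triangle inequality is trivial.
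\end{IEEEproof}

\subsection{The Refined Distance}

\begin{definition}[Refined Distance \cite{CY}]
For $x_1,x_2\in\mathcal C$ and fixed $c$, let
\[
D_2[c](x_1,x_2)=\min\{c': (c,c+c')\text{ is a meeting pair}\},
\]
and let $d_2^{\min}[c]$ be its minimum over pairs of distinct codewords.
\end{definition}

We call a code {\em $(c,c')$ joint error-correcting} if $\Phi(x_1,c)\cap\Phi(x_2,c+c')=\emptyset$ for all distinct $x_1,x_2$. This is the criterion of \cite{YYZ}, as stated in \cite[Theorem~5.2]{CY}. It says that the balls of radius $c$ are disjoint, and that decoding by these balls never outputs a wrong codeword when the error has weight at most $c+c'$.

\begin{corollary}\label{cor:refined}
If $F$ is error-linear, then for all $c$,
\[
D_2[c]=\max\{D-2c,0\}\qquad\text{and}\qquad d_2^{\min}[c]=\max\{d^{\min}-2c,0\},
\]
and the code is $(c,c')$ joint error-correcting if and only if $d^{\min}\ge 2c+c'+1$.
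\end{corollary}

\begin{IEEEproof}
By \eqref{eq:ball}, $(c,c+c')$ is a meeting pair if and only if $c'\ge D(x_1,x_2)-2c$. All three statements follow.
\end{IEEEproof}

In particular, $2c+D_2[c](x_1,x_2)=D_2(x_1,x_2)$ holds exactly when $2c\le D(x_1,x_2)$.

\section{Three Toy Examples}\label{sec:ex}
None of the examples is needed for the proofs above.

\begin{example}[The endpoint]
In \cite[Theorem~5.20]{CY}, the identity $2c+D_2[c]=D_2$ is stated for $0\le c\le\lfloor (D_0+1)/2\rfloor$. When $D_0$ is odd, the last value of $c$ has to be omitted. For instance, take $\mathcal C=\{000,111\}\subset\mathbb F_2^3$ with $F(x,z)=x+z$ and the Hamming weight. The two codewords have $D=3$, and $c=2$ gives $2c+D_2[c]=4$. This does not affect the main theorem of \cite{CY}.
\end{example}

\begin{example}[Each weight property is needed]
The proof of Lemma~\ref{lem:step} invokes each of Properties~5), 6), and~7) once. None of them can be dropped from Theorem~\ref{thm:main}. In each case below, $\mathcal C=\mathcal E=\mathcal Y$ is the given group, $F(x,z)=x+z$, and exactly one of Properties~1) to~7) fails.
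\begin{itemize}
\item On $\mathbb F_2^3$, let $w$ be the Hamming weight, except that $w(011)=4$. Property~5) fails. Property~7) survives because $011=100+111=110+101$ and $111=001+110$. Here $D_1(011,000)=4$, while $D_2(011,000)=2$.
\item On $\mathbb Z_3$, let $w(0)=0$, $w(1)=1$, and $w(2)=2$. Property~6) fails. Here $D_1(2,0)=2$, while $D_2(2,0)=1$.
\item On $\mathbb Z_2$, let $w(0)=0$ and $w(1)=2$. Property~7) fails. Here $D_0(1,0)=3$, while $D_2(1,0)=2$.
\end{itemize}
\end{example}

\begin{example}[A channel that is not error-linear]
Suppose that the sink receives $n$ symbols but not their order. Thus $\mathcal E=\mathbb F_q^n$ carries the Hamming weight, $F(x,z)$ is the multiset of entries of $x+z$, and $\mathcal C\subseteq\mathbb F_q^n$ is any set satisfying \eqref{eq:inj}. This channel need not be error-linear. Indeed, for $q=n=2$ and $\mathcal C=\{00,01\}$, the balls $\Phi(00,1)$ and $\Phi(01,1)$ have two and three elements, whereas balls of equal radius in an error-linear channel are translates of each other.

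Nevertheless, the step in Lemma~\ref{lem:step} still works. If $F(x_1,z_1)=F(x_2,z_2)$, then $x_2+z_2=\pi(x_1+z_1)$ for some permutation $\pi$ of the coordinates. Writing $z_1=z+e$ as before, we obtain $F(x_1,z)=F(x_2,z_2-\pi(e))$, with $w(\pi(e))\le1$. Section~\ref{sec:main} uses error-linearity only through Lemma~\ref{lem:step}, so the conclusions of Theorem~\ref{thm:main} and Corollaries~\ref{cor:metric} and~\ref{cor:refined} hold for this channel as well.
\end{example}

\section{Conclusion}\label{sec:conc}
In an error-linear channel, one unit of radius can be moved between two intersecting decoding balls without making them disjoint. Whether two balls meet therefore depends only on the sum of their radii. The coincidence of the three distances, the metric property, and the formula for the refined distance all follow from this fact. Chen and Yeung \cite{CY} ask when the distances coincide for nonlinear network codes. The conclusion of Lemma~\ref{lem:step} is a sufficient condition, and we leave open which local encoding functions guarantee it.

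\end{document}
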